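# A Short Correctness Proof for $\mathbf{L}^*$ over Semifields

Claude

*Autonomous unpublished manuscript*

## Abstract

Pasti et al. (2024) state that a weighted version of Angluin's (1987) $\mathbf{L}^*$ learns a minimal deterministic weighted automaton over any semifield in time $\mathcal{O}(N^5M^2|\Sigma|^2)$. We derive this theorem from three lemmas of a few lines each. The proof never adds two weights, normalizes a row, forms a quotient automaton or invokes a minimization theorem. It allows infinite and noncommutative semifields, and it saves a factor of $N$. The printed algorithm needs a correction in its treatment of zero weights, without which it can run forever. We make this correction and show that it changes nothing under the nonvanishing assumptions used in the original proof.

## 1 Introduction

A regular language can be identified in polynomial time by a learner that may ask questions. The $\mathbf{L}^*$ algorithm of Angluin (1987) records the answers in a table and extends the table until it is *closed* and *consistent*. It then proposes an automaton, and adds the prefixes of any counterexample to the table.

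The scheme has many weighted descendants. Nondeterministic automata can be learned over fields (Bergadano and Varricchio, 1996), and the limits of this approach over general semirings are studied by Daviaud and Johnson (2025). For deterministic automata, Drewes and Vogler (2007), Maletti (2007) and Drewes et al. (2011) give learners for tree series over commutative semifields. Vilar (1996) learns subsequential transducers. Aristote (2024) extends Vilar's algorithm to a class of output monoids that includes groups, using the categorical learner of Colcombet et al. (2021). That route passes through factorization systems, initial and final automata, and the minimization of biautomata.

Pasti et al. (2024) give a direct version of $\mathbf{L}^*$ for semifields. Their main result (their Thm. 4) is that it returns a minimal deterministic automaton in time $\mathcal{O}(N^5M^2|\Sigma|^2)$, where $N$ is the number of states of that automaton and $M$ bounds the length of counterexamples. Their proof normalizes the rows, builds a nondeterministic automaton, and takes a quotient of it. It then compares the quotient with every other automaton that agrees with the table.

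We give a proof that needs none of this machinery. Call the number of nonzero rows, up to scaling, the *dimension*. Then:

1. the dimension is at most $N$, by the pigeonhole principle;
2. every repair of the table raises the dimension;
3. every counterexample forces a repair.

Termination follows at once, and so does minimality, since the accepted automaton has at most $N$ states.

Counting rows is Angluin's idea. The closest earlier argument is that of van Heerdt et al. (2017). Our Def. 1 specializes their Def. 4.1 to scalar multiples, and our Lem. 3 adapts their Prop. 4.4. They measure progress by the cardinality of an algebra of rows, which they assume to be finite. That assumption excludes real and tropical weights, for example. Our contribution is to combine their treatment of counterexamples with a count up to scaling, which gives an elementary proof for every semifield.

The theorem of Pasti et al. is false if their pseudocode is taken literally: the algorithm fails to halt even on the language $\{a\}$. We keep their matrix, their main loop and their handling of counterexamples. We correct the consistency test and the formula for the weights. App. A shows that these corrections are needed, and that they have no effect under the assumptions their proof relies on. The proof itself does not use App. A or any cited result.

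## 2 Weighted Regular Languages

**Semifields.** A **semifield** is a semiring $(\mathbb{K},\oplus,\otimes,0,1)$ whose nonzero elements form a group under $\otimes$. We write $kk'$ for $k\otimes k'$ and do not assume that this product commutes.

**Strings and Languages.** We fix a finite nonempty alphabet $\Sigma$, write $\varepsilon$ for the empty string, and put $\Sigma^{\le1}=\Sigma\cup\{\varepsilon\}$. A **weighted language** is a map $\Sigma^*\to\mathbb{K}$.

**Weighted Finite-state Automata.** A **weighted deterministic finite-state automaton** (WDFSA) $\mathcal{A}$ has a finite set of states, an initial state with a weight $\lambda\neq0$, and a final weight $\rho(q)$ for each state $q$. For each state $q$ and symbol $a$ it has one arc $q\xrightarrow{a/w}r$, with $w\in\mathbb{K}$. A missing arc is represented by a loop of weight $0$, which changes neither the language nor the number of states.

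Let $\delta(x)$ be the state reached by reading $x$ from the initial state. Let $\omega(x)$ be $\lambda$ times the weights of the arcs traversed, in order. Then $\mathcal{A}$ **generates** the language $L_{\mathcal{A}}(x)=\omega(x)\,\rho(\delta(x))$. If $L_q$ is the language obtained by starting at $q$ with weight $1$, then

$$L_{\mathcal{A}}(xy)=\omega(x)\,L_{\delta(x)}(y).\tag{1}$$

A WDFSA is **minimal** if it has the fewest states among those generating its language.

**Homothetic equivalence.** For $f,g\colon X\to\mathbb{K}$, we call $f$ a **multiple** of $g$ if $f=kg$ for some $k\in\mathbb{K}$, where $k=0$ is allowed. If $f\neq0$, the factor $k$ is unique and invertible. On nonzero functions this is therefore an equivalence relation, and we call related functions **homothetic**.

## 3 Empirical Hankel Systems

**Hankel matrices.** Fix a target language $L$. Let $P$ and $S$ be finite sets of strings containing $\varepsilon$, with $P$ prefix-closed. The **columns** are the strings in $E=\Sigma^{\le1}S$, and the **row** of a string $x$ is

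$$H_x\colon E\to\mathbb{K},\qquad H_x(s)=L(xs).$$

The **empirical Hankel matrix** $H$ consists of the rows $H_x$ with $x\in P\,\Sigma^{\le1}$. Its **dimension** $\dim H$ is the number of homothety classes among the nonzero rows $H_p$ with $p\in P$.

**Definition 1.** The matrix $H$ is an **empirical Hankel system** if it is

1. **closed**: for all $p\in P$ and $a\in\Sigma$, the row $H_{pa}$ is a multiple of some $H_q$ with $q\in P$; and
2. **consistent**: for all $p,q\in P$, $a\in\Sigma$ and $k\in\mathbb{K}$,

$$H_p=kH_q\ \Longrightarrow\ H_{pa}=kH_{qa}.\tag{2}$$

The same $k$ appears on both sides of (2). The case $k=0$ says that the successors of a zero row are zero.

**The Hankel automaton.** An empirical Hankel system determines a WDFSA $\mathcal{A}_H$ as follows.

*(1)* **States.** The set $Q\subseteq P$ contains one prefix for each homothety class, with $\varepsilon$ chosen for its own class. If $H_\varepsilon=0$, then every row of $H$ is zero by (2) and prefix-closure, and we take $Q=\{\varepsilon\}$. Thus $|Q|=\max(1,\dim H)$.

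*(2)* **Transitions.** For $q\in Q$ and $a\in\Sigma$, closedness lets us choose $r\in Q$ and $w\in\mathbb{K}$ with

$$H_{qa}=wH_r.\tag{3}$$

The arc is $q\xrightarrow{a/w}r$.

*(3)* **Initial and final weights.** The initial state is $\varepsilon$, with weight $1$, and $\rho(q)=H_q(\varepsilon)$.

### 3.1 Dimension and Counterexamples

**Lemma 1** (The dimension is bounded). *If a WDFSA with $N$ states generates $L$, then $\dim H\le N$.*

*Proof.* By (1), $H_p$ is a multiple of the restriction of $L_{\delta(p)}$ to $E$. Hence nonzero rows whose prefixes reach the same state are homothetic. ∎

**Lemma 2** (Repairs raise the dimension). *Enlarging $P$ or $S$ never lowers $\dim H$. For $p,q\in P$, $a\in\Sigma$, $s\in E$ and $k\in\mathbb{K}$, each of the following **repairs** raises it:*

*(i) adding $pa$ to $P$, when $H_{pa}$ is not a multiple of any row indexed by $P$;*

*(ii) adding $as$ to $S$, when $H_p=kH_q$ but $H_{pa}(s)\neq kH_{qa}(s)$.*

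*Proof.* Adding columns cannot make a nonzero row zero or merge two classes, and adding prefixes removes no class. This proves the first claim.

*(i)* The row $H_{pa}$ is nonzero, since it is not $0H_p$, and it forms a new class.

*(ii)* Write $H'$ for the new matrix. The column $as$ shows that $H'_p\neq kH'_q$.

If $H_p\neq0$, then $H_p$ and $H_q$ were in one class, and the old columns permit no factor other than $k$. So that class splits.

If $H_p=kH_q=0$, then one of $H'_p$ and $kH'_q$ is nonzero but vanishes on the old columns. The same is then true of $H'_p$ or $H'_q$. Such a row is homothetic to no row that was nonzero before, so it forms a new class. ∎

**Lemma 3** (Counterexamples force a repair). *Let $H$ be an empirical Hankel system, and suppose $L_{\mathcal{A}_H}(t)\neq L(t)$. Then adding the prefixes of $t$ to $P$ makes the matrix inconsistent.*

*Proof.* The columns are unchanged, so (3) still holds. Suppose that the enlarged matrix is consistent. With $\delta$ and $\omega$ taken in $\mathcal{A}_H$, we claim that

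$$H_x=\omega(x)\,H_{\delta(x)}$$

for every prefix $x$ of $t$. This is clear for $x=\varepsilon$. If it holds for $x$, and $xa$ is a prefix of $t$, then

$$H_{xa}\overset{(2)}{=}\omega(x)\,H_{\delta(x)a}\overset{(3)}{=}\omega(xa)\,H_{\delta(xa)}.$$

Taking $x=t$ and reading column $\varepsilon$ gives $L(t)=\omega(t)\rho(\delta(t))=L_{\mathcal{A}_H}(t)$, a contradiction. ∎

## 4 The Weighted $\mathbf{L}^*$ Algorithm

The learner reaches $L$ through an **oracle** $\mathbb{O}$, which accepts two kinds of request.

*(1)* **Membership query:** given a string $x$, it returns $L(x)$.

*(2)* **Equivalence query:** given a WDFSA $\mathcal{A}$, it either confirms that $L_{\mathcal{A}}=L$ or returns a **counterexample** $t$ with $L_{\mathcal{A}}(t)\neq L(t)$.

### 4.1 The Learning Algorithm

**Algorithm 1.** The main loop of Pasti et al. (2024), with the tests and the automaton of §3.

```
 1. P, S ← {ε};  Complete(O, H)
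 2. while true:
 3.     while true:
 4.         if H is not consistent:   MakeConsistent(O, H)
 5.         else if H is not closed:  MakeClosed(O, H)
 6.         else: break
 7.     A ← MakeAutomaton(H)
 8.     if Equivalent(O, A): return A
 9.     t ← Counterexample(O, A)
10.     add all prefixes of t to P;  Complete(O, H)
```

**Handling inconsistencies.** `MakeConsistent` picks a violation of (2), performs repair *(ii)* of Lem. 2, and calls `Complete`.

**Closing $H$.** `MakeClosed` picks a violation of closedness, performs repair *(i)*, and calls `Complete`. Both this step and line 10 keep $P$ prefix-closed.

**Filling out $H$.** `Complete` obtains each entry of the matrix by a membership query.

**Generating $\mathcal{A}_H$.** `MakeAutomaton` returns the automaton of §3. Zero rows belong to no class, so they need not be deleted first.

As in the analysis of Pasti et al., an oracle call, a table access and an operation on weights each take unit time.

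**Theorem 1.** *Over any semifield and any alphabet $\Sigma$, suppose that $L$ has a minimal WDFSA with $N$ states and that no counterexample is longer than $M\ge1$. Then Alg. 1 halts after at most $N+1$ equivalence queries and outputs a minimal WDFSA for $L$. Its running time is $\mathcal{O}(N^4M^2|\Sigma|^2)$, and in particular $\mathcal{O}(N^5M^2|\Sigma|^2)$.*

*Proof.* See App. B. ∎

## 5 Conclusion

Once consistency is required to preserve the scaling factor, weighted $\mathbf{L}^*$ is correct by one pigeonhole argument, one splitting argument and one induction along a counterexample. We never had to show that an intermediate hypothesis is minimal or that it reproduces the matrix, and $S$ need not be suffix-closed. The additional columns $\Sigma S$ are not used either: the same proof works with $E=S$ and then saves a factor of $|\Sigma|$.

## Limitations

Thm. 1 concerns the corrected algorithm, since the literal one does not always halt. The time bound counts operations on weights, not bit operations, and equality of weights must be tested exactly. We have not tried to optimize the bound. That deterministic weighted automata can be learned was already known from the work cited in §1.

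## References

Dana Angluin. 1987. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106.

Quentin Aristote. 2024. Active learning of deterministic transducers with outputs in arbitrary monoids. arXiv:2410.01590. Extended abstract in *CSL 2024*.

Francesco Bergadano and Stefano Varricchio. 1996. Learning behaviors of automata from multiplicity and equivalence queries. *SIAM Journal on Computing*, 25(6):1268–1280.

Thomas Colcombet, Daniela Petrişan, and Riccardo Stabile. 2021. Learning automata and transducers: A categorical approach. In *CSL 2021*. arXiv:2010.13675.

Laure Daviaud and Marianne Johnson. 2025. Feasibility of learning weighted automata on a semiring. *Logical Methods in Computer Science*, 21(3):15:1–15:36.

Frank Drewes, Johanna Högberg, and Andreas Maletti. 2011. MAT learners for tree series: An abstract data type and two realizations. *Acta Informatica*, 48(3):165–189.

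Frank Drewes and Heiko Vogler. 2007. Learning deterministically recognizable tree series. *Journal of Automata, Languages and Combinatorics*, 12(3).

Gerco van Heerdt, Matteo Sammartino, and Alexandra Silva. 2017. Optimizing automata learning via monads. arXiv:1704.08055.

Andreas Maletti. 2007. Learning deterministically recognizable tree series — revisited. In *CAI 2007*, LNCS 4728, pages 218–235.

Clemente Pasti, Talu Karagöz, Anej Svete, Franz Nowak, Reda Boumasmoud, and Ryan Cotterell. 2024. An $\mathbf{L}^*$ algorithm for deterministic weighted regular languages. arXiv:2411.06228.

Juan Miguel Vilar. 1996. Query learning of subsequential transducers. In *ICGI 1996*, LNCS 1147, pages 72–83.

## A Relation to the Printed Algorithm

Write $x\sim y$ if $H_x=kH_y$ for some $k\neq0$. Pasti et al. require only that $p\sim q$ imply $pa\sim qa$ for $p,q\in P$ and $a\in\Sigma$. We call this **weak consistency**. Their states are the classes of nonzero rows. With

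$$d(x)=\bigoplus_{s\in S}H_x(s),$$

their initial, arc and final weights are $d(\varepsilon)$, $d(q)^{-1}d(qa)$ and $d(q)^{-1}H_q(\varepsilon)$, where we read their fractions as left division.

**The corrections are needed.** Take $\Sigma=\{a\}$. While $S=\{\varepsilon\}$, the row of $a^n$ is $(L(a^n),L(a^{n+1}))$. The printed algorithm runs forever on each of the following targets, all of which have a WDFSA with at most three states.

*(1) The factor in Eq. (2) must be shared.* Let $L(\varepsilon)=c\notin\{0,1\}$, let $L(a^n)=1$ for even $n>0$, and let $L(a^n)=0$ for odd $n$. Then $a^m\sim a^n$ exactly when $m\equiv n\pmod 2$. The matrix is weakly consistent for every $P$, so $S$ never grows and no hypothesis has more than two states. But on the columns $\varepsilon,a,aa$, the rows of $\varepsilon,a,aa$ are $(c,0,1)$, $(0,1,0)$ and $(1,0,1)$. By Lem. 1, three states are needed.

*(2) The factor $0$ must be allowed.* Let $L(a^n)=1$ if $n\equiv2\pmod3$, and $L(a^n)=0$ otherwise. The rows cycle through $(0,0)$, $(0,1)$ and $(1,0)$. Again $S$ never grows and no hypothesis has more than two states. On the columns $\varepsilon,a,aa$, the rows of $\varepsilon,a,aa$ are the three unit vectors, so three states are needed.

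*(3) The normalizer $d$ can vanish on a nonzero row.* Let $L(a)=1$, and let $L$ be zero elsewhere. The algorithm reaches $P=\{\varepsilon,a\}$, where the matrix is closed and is consistent in both senses. Since $d(\varepsilon)=0$, the printed hypothesis generates the zero language. The only counterexample is $a$, which is already in $P$.

**The corrections are conservative.** The proof of Thm. 1 of Pasti et al. assumes that the rows indexed by $P$ are nonzero, and tacitly that $d$ is nonzero on nonzero rows. Under these assumptions the two versions agree.

**Proposition 1.** *Suppose that $H_p\neq0$ for all $p\in P$, and that $d(x)\neq0$ for every nonzero row $H_x$ of $H$. Then $H$ is weakly consistent if and only if it is consistent. If it is consistent and closed, the printed hypothesis has the same number of states and the same language as $\mathcal{A}_H$.*

*Proof.* Consistency clearly implies weak consistency. Conversely, let $H_p=kH_q$. Then $k\neq0$, so weak consistency gives $H_{pa}=k'H_{qa}$ for some $k'$. If $H_{qa}=0$, then (2) holds. Otherwise $d(qa)\neq0$, so $L(qas)\neq0$ for some $s\in S$. Both $s$ and $as$ are columns. Hence $kL(qas)=L(pas)=k'L(qas)$, and $k=k'$.

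Next, (3) gives $d(qa)=w\,d(r)$, so the printed arc has weight $d(q)^{-1}w\,d(r)$. Along any path, including its initial and final weights, the factors $d(\cdot)$ cancel. ∎

**Conventions.** The printed `MakeConsistent` adds a suffix for every violation it finds. The accompanying analysis (their Lem. 2 and App. B.2) adds a single suffix $as$, with $s\in\Sigma^{\le1}S$, per increase in dimension, and its bound on $|S|$ depends on this. We follow the analysis.

The printed `MakeClosed` performs several repairs in one call. This is harmless, because App. B does not depend on the order of repairs. Finally, Pasti et al. start from an unfilled zero matrix. That adds one preliminary equivalence query and at most $M$ initial prefixes, and leaves the argument and the time bound unchanged.

## B Proof of Thm. 1

### B.1 Termination

By Lems. 1 and 2, the whole run contains at most $N$ repairs. By Lem. 3, every rejected hypothesis is followed by a repair before the next equivalence query. So at most $N$ hypotheses are rejected, and the algorithm halts. Its output generates $L$ because the oracle accepted it. The output has $\max(1,\dim H)\le N$ states, so it is minimal.

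### B.2 Run-Time

With at most $N$ repairs and $N$ counterexamples, the run passes through at most $2N+1$ matrices. Throughout,

$$|S|\le N+1,\qquad |P|\le 1+N+NM.$$

Each matrix therefore has at most $T=\mathcal{O}(N^2M|\Sigma|^2)$ entries and is filled in time $\mathcal{O}(T)$.

One pass over the columns decides whether $H_x$ is a multiple of $H_q$ and finds a factor. If $H_x=0$, take $k=0$. Otherwise we need $H_q\neq0$, and the only candidate is $k=H_x(s)H_q(s)^{-1}$, for any $s$ with $H_q(s)\neq0$. Doing this for all $x\in P\,\Sigma^{\le1}$ and $q\in P$ takes time $\mathcal{O}(|P|T)$. It finds a violation of closedness if there is one, and it supplies the states and arcs of the hypothesis.

To test consistency, we check (2) for every pair $p,q\in P$ with the factor just found, again in time $\mathcal{O}(|P|T)$. Other factors exist only when $H_p=H_q=0$. In that case, passing the checks with $k=0$ gives $H_{pa}=H_{qa}=0$, so (2) holds for every factor.

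The total time is $\mathcal{O}(N\,|P|\,T)=\mathcal{O}(N^4M^2|\Sigma|^2)$. ∎
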